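# The Oracle Complexity of Basic Feasibility and Neighborhood Stationarity in Sparsity Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many convex subproblems must be solved to reach two optimality conditions of sparsity constrained optimization. We minimize a known convex function over the $s$-sparse points of a compact convex set $X\subset\mathbb R^n$, with $2\le s\le n/2$. The set is accessed through an oracle that solves any convex program over $X$ exactly. We prove upper and lower bounds that match up to absolute constants, for deterministic and for randomized algorithms. They cover basic feasibility and the neighborhood stationarity of Lapucci, Levato, Rinaldi and Sciandrone. With $N=\binom ns$, stationarity for the Hamming neighborhood of radius two takes $\Theta(N/\sqrt s)$ deterministic calls, whereas $N$ calls give a global minimizer. A basic feasible point takes one call if all feasible points have $s$ nonzero components. If $s-1$ nonzero components may also occur, it takes $\Theta(N/(n\sqrt s))$ deterministic or $\Theta(\sqrt N)$ randomized calls. The lower bounds hold for linear objectives on polytopes.

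**Key words.** sparsity constraints, basic feasibility, neighborhood search, oracle complexity, lower bounds

## 1. Introduction

We study the problem

$$
\min_x\ f(x)\quad\text{s.t.}\quad \|x\|_0\le s,\quad x\in X, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, $X$ is compact and convex, and $2\le s\le n/2$.

Since (1.1) is NP-hard, many methods aim at a necessary optimality condition. Such conditions include: basic feasibility [4, 5]; multiplier conditions on supersets of the support [18]; S- and M-stationarity [9]. Bouligand stationarity can be reached by projecting onto the nonconvex feasible set [19]. It can also be reached by exchange methods, for bound constraints [6] and, under further hypotheses, for general constraints [7].

Lapucci, Levato, Rinaldi and Sciandrone [15] relate several of these conditions through $\mathcal N_\rho$-stationarity, which examines all active sets within Hamming distance $\rho$. Their Sparse Neighborhood Search (SNS) handles an arbitrary closed convex $X$ and only projects onto convex sets. The accumulation points of its unsuccessful iterates are $\mathcal N_\rho$-stationary. They are basic feasible if $\rho\ge2(s-\delta)$, where $\delta$ is a lower bound on their number of nonzero components. These results are asymptotic. They do not tell whether the conditions are cheaper than global optimality, or whether another neighborhood, a convex relaxation or randomization would reach them sooner.

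We answer these questions when $X$ is a black box and each convex program over $X$ costs one call. Suppose that every point of $X$ has at least $\delta$ nonzero components, where $\delta=0$ imposes no restriction. Let

$$
N=\binom ns,\qquad D=\binom{n-\delta}{s-\delta},\qquad B_r=\sum_{j=0}^{r}\binom sj\binom{n-s}{j}.
$$

Up to absolute constant factors, the optimal number of calls is the following (Theorem 4.9).

| Condition | Deterministic | Randomized |
|---|---|---|
| basic feasibility, $\delta=s$ | $1$ | $1$ |
| basic feasibility, $\delta<s$ | $D+N/(n\sqrt s)$ | $D+\sqrt N$ |
| $\mathcal N_\rho$-stationarity, $2\le\rho\le2s$, $r=\lfloor\rho/2\rfloor$ | $N\min\{1,r/\sqrt s\}$ | $\sqrt{NB_r}$ |

Thus no deterministic method reaches $\mathcal N_2$-stationarity while saving more than a factor $O(\sqrt s)$ over complete enumeration. Moreover, a single vanishing component makes basic feasibility expensive to reach, although $n-s+1$ calls then suffice to verify it.

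The closest earlier bounds concern local search on graphs. Aldous [2] introduced random warm starts and lower bounds from hidden walks. These were sharpened in [1, 21], and are tight on the hypercube [21]. Llewellyn, Tovey and Trick [17] used separators for deterministic upper and lower bounds. We use all these ideas. The general randomized lower bounds in [8, 11] are at most of the order of the square root of the number of vertices, so they miss the factor $\sqrt{B_r}$. In all these works a query inspects one vertex, whereas a convex program can involve all supports at once. Oracle bounds for mixed-integer convex optimization [3] concern global optimality and first-order oracles. To our knowledge, no oracle lower bound was known for the conditions in the table.

Section 2 describes the model. Section 3 gives the algorithms, and Section 4 proves that they are optimal. Section 5 treats multiplier conditions, and Section 6 concludes. Appendix A contains an estimate for a random walk.

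## 2. Basic definitions and preliminary results

Let $I_1(x)=\{i\mid x_i\ne0\}$. A *$k$-set* is a subset $S\subseteq\{1,\dots,n\}$ with $k$ elements, and $\mathbf 1_S$ is its indicator vector. The distance between two $k$-sets is $d(S,S')=|S\setminus S'|$. Thus $B_r$ is the size of a ball of radius $r$ among $s$-sets. For $Z\subseteq\mathbb R^n$ we write

$$Z_J=\{x\in Z\mid I_1(x)\subseteq J\}.$$

A *super support* of $x$ is an $s$-set containing $I_1(x)$. Since $f$ is convex, the stationary points of $f$ on $X_J$ are its minimizers on $X_J$.

We identify the binary vector $y$ of [15] with its active set $I=\{i\mid y_i=0\}$. For $|I|\le s$ and $x\in X_I$, the neighborhood of [15] is

$$
\mathcal N_\rho(x,I)=\left\{\big(\Pi_{X_{\hat I}}(x),\hat I\big)\ \middle|\ |\hat I|\le s,\ |I\triangle\hat I|\le\rho,\ X_{\hat I}\ne\emptyset\right\},
$$

where $\Pi$ denotes Euclidean projection. In [15], the components in $I\triangle\hat I$ are first set to zero. This does not change the projection.

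**Definition 2.1** ([5, 15]). Let $x$ be feasible for (1.1).

1. It is *basic feasible* (BF) if it is stationary on $X_J$ for every super support $J$.
2. It is *$\mathcal N_\rho$-stationary* if the following holds for some $I\supseteq I_1(x)$ with $|I|\le s$. The point $x$ is stationary on $X_I$, and every $(\hat x,\hat I)\in\mathcal N_\rho(x,I)$ satisfies $f(\hat x)\ge f(x)$, with $\hat x$ stationary on $X_{\hat I}$ in case of equality.

Near $x$, the feasible set is the union of the sets $X_J$ over the super supports $J$ of $x$. Hence the BF points are exactly the local minimizers of (1.1).

**Definition 2.2.** For $0\le\delta\le s$, the class $\mathcal P_\delta$ consists of the instances of (1.1) with $\|x\|_0\ge\delta$ for all $x\in X$, each supplied with a feasible point $x^0$.

An algorithm knows $n,s,\delta,f$ and $x^0$. In one *call* it submits a lower semicontinuous convex function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The answer is "infeasible" if $h\equiv+\infty$ on $X$. Otherwise it is the minimizer of $h$ on $X$ of least Euclidean norm.

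The *complexity* of a task is the least worst-case number of calls of an algorithm that performs it on $\mathcal P_\delta$. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

A projection onto $X$ or onto any $X_J$ is one call. So is an $\ell_1$-penalized problem, or a convex subproblem of penalty decomposition. Throughout, the constants in $O$, $\Omega$ and $\Theta$ are absolute.

To *evaluate* an $s$-set $J$ is to compute, with one call, the value $F(J)=\min_{X_J}f$ and a minimizer $x(J)$. We set $F(J)=+\infty$ if $X_J=\emptyset$. We fix a super support $J^0$ of $x^0$.

**Lemma 2.3.** *Let $r=\lfloor\rho/2\rfloor$. If $F(J)$ is finite and $F(J)\le F(J')$ for all $s$-sets $J'$ with $d(J,J')\le r$, then $x(J)$ is $\mathcal N_\rho$-stationary.*

*Proof.* Let $(\hat x,\hat I)\in\mathcal N_\rho(x(J),J)$. Since $|\hat I|\le|J|$, we have $|\hat I\setminus J|\le r$. Complete $\hat I$ to an $s$-set $J'$ with elements of $J$. Then $d(J,J')\le r$, so

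$$f(\hat x)\ge\min_{X_{\hat I}}f\ge F(J')\ge F(J).$$

If $f(\hat x)=F(J)$, then $\hat x$ minimizes $f$ on $X_{\hat I}$. ∎

We need three published results.

- **(R1)** (Kakutani [14].) If $G,G'\subseteq\mathbb R^n$ are disjoint convex sets, there is a convex set $H\supseteq G$ whose complement is convex and contains $G'$.
- **(R2)** (Christofides, Ellis and Keevash [10, Theorem 2].) Let $1\le k<n$, and let $U$ be a family of $\alpha\binom nk$ $k$-sets. The number of $k$-sets at distance exactly one from $U$ is at least $\frac15\sqrt{\frac{n}{k(n-k)}}\,\alpha(1-\alpha)\binom nk$.
- **(R3)** (Pikhurko [20, Theorem 1.1], after taking complements.) There is a family $\mathcal C_1$ of at most $6.239\,N/(n-s+1)$ $s$-sets such that every $(s-1)$-set lies in one of them.

We also fix a family $\mathcal C_2$ of $s$-sets covering all $(s-2)$-sets, by the random construction of [12]. Select each $s$-set independently with probability $\ln\binom s2/\binom{n-s+2}2$, and add one set for each uncovered $(s-2)$-set. A given $(s-2)$-set is uncovered with probability at most $1/\binom s2$. Since $\binom n{s-2}\binom{n-s+2}2=N\binom s2$, some outcome satisfies

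$$
|\mathcal C_2|\le\frac{\big(1+\ln\binom s2\big)N}{\binom{n-s+2}2}=O\Big(\frac N{n\sqrt s}\Big). \tag{2.1}
$$

Finally, let $a=\lfloor s/10\rfloor$ and $\beta=B_a$. A random $s$-set contains $s-a$ prescribed elements with probability at most $(s/n)^{s-a}$. Using $s/n\le1/2$, we get

$$
1\le\beta\le N\binom sa\Big(\frac sn\Big)^{s-a}\le\frac{2sN}n\big((10\mathrm e)^{0.1}2^{-0.9}\big)^s\le\frac{2sN}n\Big(\frac34\Big)^s=O\Big(\frac N{n\sqrt s}\Big). \tag{2.2}
$$

## 3. Algorithmic framework

The randomized method is a neighborhood search with the warm start of [2]. It uses a test family $\mathcal T(J)$. For $\mathcal N_\rho$-stationarity, this is the ball of radius $r=\lfloor\rho/2\rfloor$ around $J$. For basic feasibility, it is the family of super supports of $x(J)$, which has at most $D$ members.

> **Algorithm 3.1 (Warm-started search).**
>
> **Step 0.** Evaluate $J^0$ and $q$ independent, uniformly random $s$-sets.
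>
> **Step 1.** Let $J$ be an evaluated set of least value.
>
> **Step 2.** Evaluate the members of $\mathcal T(J)$ that have not yet been evaluated. If one has value below $F(J)$, go to Step 1. Otherwise return $x(J)$.

The deterministic methods use a *separator search*, constructed in Lemma 3.2. Its input is a family $\mathcal A$ of $s$-sets, a starting member and a radius $r$. It returns a member $J$ that is no worse than the starting one, such that $F(J)\le F(J')$ for all $J'\in\mathcal A$ with $d(J,J')\le r$.

> **Algorithm 3.2 (Covering search for a BF point).**
>
> **Step 1.** Evaluate $J^0$ and all members of $\mathcal C_2$, and let $x$ be the best point found. Evaluate the super supports of $x$. If none has value below $f(x)$, return $x$. Otherwise let $J^1$ be one that does.
>
> **Step 2.** Run the separator search on $\mathcal C_1\cup\{J^1\}$ from $J^1$ with radius $2$. Let $J^2$ be the result.
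>
> **Step 3.** Evaluate the super supports of $x(J^2)$. If one of them, $J^3$, has value below $F(J^2)$, return $x(J^3)$. Otherwise return $x(J^2)$.

### 3.1. Complexity analysis

**Proposition 3.1.** *On $\mathcal P_\delta$, the randomized complexity is $O(\sqrt{NB_r})$ for $\mathcal N_\rho$-stationarity and $O(D+\sqrt N)$ for basic feasibility.*

*Proof.* When Algorithm 3.1 stops, no member of $\mathcal T(J)$ has value below $F(J)$. The output is therefore correct, by Lemma 2.3 or Definition 2.1.

Let $Y$ be the number of $s$-sets that are strictly better than all $q$ samples. Order the $s$-sets by value. The $i$th one is counted only if no sample is among the first $i$. Hence

$$\mathbb EY\le\sum_{i=1}^N(1-i/N)^q\le N/(q+1).$$

In every pass after the first, $J$ is a new set counted by $Y$.

For balls, the algorithm thus makes at most $1+q+(Y+1)B_r$ calls. We take $q=\lceil\sqrt{NB_r}\rceil$ and use $B_r\le N$.

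For super supports, each $J'\in\mathcal T(J)$ satisfies $F(J')\le F(J)$. Every set evaluated after the first pass is then itself counted by $Y$. The algorithm makes at most $1+q+D+Y$ calls, and we take $q=\lceil\sqrt N\rceil$.

In both cases we stop at three times the bound on the mean and apply Markov's inequality. ∎

**Lemma 3.2.** *For $r\ge1$, the separator search can be carried out deterministically with at most $640\,r|\mathcal A|/\sqrt s+9\beta$ evaluations.*

*Proof.* If $\sqrt s<400r$, evaluate all of $\mathcal A$. Assume now that $\sqrt s\ge400r$. We first show that every family $U$ of at least $8\beta$ $s$-sets has a partition $U_1\cup\Sigma\cup U_2$ with

$$
|\Sigma|\le160\,r|U|/\sqrt s,\qquad|U_1|,|U_2|\le\tfrac34|U|,\qquad d(U_1,U_2)>2r. \tag{3.1}
$$

Let $W$ be a uniformly random subset of $\{1,\dots,n\}$, and put $g(J)=|J\cap W|$. Draw $J,J'$ independently and uniformly from $U$. The event $d(J,J')\le s/10$ has probability at most $1/8$. Given a pair at distance $m>s/10$, the variable $g(J)-g(J')+m$ is binomial with parameters $2m$ and $1/2$. Its atoms are at most $(\pi m)^{-1/2}<2/\sqrt s$. With $\ell=\lfloor\sqrt s/40\rfloor$, we obtain

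$$
\Pr\big(|g(J)-g(J')|\le\ell\big)\le\frac18+\frac{2(2\ell+1)}{\sqrt s}<\frac14 .
$$

Fix a $W$ for which this probability is below $1/4$. Then any $\ell+1$ consecutive values of $g$ account for less than half of $U$.

Let $t$ be the least integer such that at least a quarter of $U$ has $g\le t$. More than a quarter of $U$ then has $g>t+\ell$. The range $t+1,\dots,t+\ell$ contains $\lfloor\ell/(2r)\rfloor\ge\sqrt s/(160r)$ disjoint intervals of $2r$ integers. Let $\Sigma$ consist of the members whose $g$-value lies in the least populated interval, and let $U_1,U_2$ consist of those below and above it. Since $|g(J)-g(J')|\le d(J,J')$, we get (3.1).

The search keeps a family $U$, initially $\mathcal A$, and the best set $J$ it has evaluated, initially the starting member. It replaces $J$ only upon strict improvement. It maintains the following invariant: every member of $\mathcal A$ within distance $r$ of $U\cup\{J\}$ lies in $U$ or has been evaluated.

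While $|U|\ge8\beta$, split $U$ as in (3.1), evaluate $\Sigma$ and update $J$. Now $J$ is within distance $r$ of at most one of $U_1,U_2$. Replace $U$ by that part, or by either part if $J$ is close to neither. This preserves the invariant.

Finally, evaluate the remaining family $U$ and update $J$. By the invariant, all members of $\mathcal A$ within distance $r$ of $J$ have been evaluated. The number of evaluations follows by summing a geometric series. ∎

**Proposition 3.3.** *On $\mathcal P_\delta$, the deterministic complexity is $O(N\min\{1,r/\sqrt s\})$ for $\mathcal N_\rho$-stationarity with $\rho\ge2$, and $O(D+N/(n\sqrt s))$ for basic feasibility.*

*Proof.* For the first claim, either evaluate all $s$-sets or run the separator search on them from $J^0$. Then apply (2.2) and Lemma 2.3.

By (R3), (2.1), (2.2) and Lemma 3.2, Algorithm 3.2 has the claimed cost. Only the output $x(J^3)$ needs a proof of basic feasibility.

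Every feasible point with at most $s-2$ nonzero components lies in some $X_J$ with $J\in\mathcal C_2$, so its value exceeds $F(J^1)$. Hence $x(J^2)$ and $x(J^3)$ have at least $s-1$ nonzero components. In particular, $d(J^2,J^3)\le1$.

Suppose that $x(J^3)$ has exactly $s-1$ nonzero components. Then some $J\in\mathcal C_1$ contains its support. This set satisfies $d(J,J^2)\le2$ and $F(J)\le F(J^3)<F(J^2)$, which contradicts Step 2. So $J^3$ is the only super support of $x(J^3)$, and this point is BF. ∎

## 4. Lower bounds

### 4.1. The hard instances

We first construct polytopes on which any convex program tests a single support. The use of barycenters is related to the hiding sets of Kaibel and Weltge [13].

Let $P\subset\mathbb R^n_+$ be finite. Let $P^+$ be the set of those barycenters of nonempty subsets of $P$ that have more than $s$ nonzero components. For nonempty $V\subseteq P$, define

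$$X[V]=\operatorname{conv}(P^+\cup V).$$

**Lemma 4.1.**

1. *If $|J|\le s$, then $X[V]_J=\operatorname{conv}(V_J)$.*
2. *For every $V$ and every call $h$ there is an $s$-set $J=J(V,h)$ with the following property. If $V\subseteq V'\subseteq P$ and $(V'\setminus V)_J=\emptyset$, then $h$ has the same answer on $X[V']$ as on $X[V]$.*

*Proof.* A convex combination of nonnegative vectors with positive weights is supported on the union of their supports. This gives the first claim.

For the second claim, let $G=\operatorname{dom}h$ if the answer on $X[V]$ is "infeasible". If the answer is a point $z$, let

$$G=\{x\mid h(x)<h(z)\}\cup\{x\mid h(x)\le h(z),\ \|x\|<\|z\|\}.$$

In both cases $G$ is convex and disjoint from $X[V]$. By (R1), there is a convex set $H\supseteq G$ whose complement is convex and contains $X[V]$.

If $P\cap H$ is nonempty, its barycenter lies in $H$, and hence not in $P^+$. The supports of the points of $P\cap H$ therefore have a union of size at most $s$. Let $J$ be an $s$-set containing this union.

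If $(V'\setminus V)_J=\emptyset$, then no point of $P^+\cup V'$ lies in $H$. Thus $X[V']$ contains $X[V]$ and is disjoint from $G$, so the answer is unchanged. ∎

For randomized lower bounds it suffices, by averaging, to bound the success probability of deterministic algorithms on a random instance.

**Proposition 4.2.** *If $\delta<s$, the randomized complexity of basic feasibility on $\mathcal P_\delta$ is at least $D/3$.*

*Proof.* Fix a $\delta$-set $I$. Let $P$ consist of $x^0=\mathbf 1_I$ and the vectors $\mathbf 1_J$ for the $D$ $s$-sets $J\supset I$. Let $f(x)=-\sum_ix_i$. Choose such a $J$ uniformly, and take $X=X[\{\mathbf 1_I,\mathbf 1_J\}]$. The feasible set is the segment $[\mathbf 1_I,\mathbf 1_J]$, and its only BF point is $\mathbf 1_J$.

Run a deterministic algorithm with $Q$ calls on $X[\{\mathbf 1_I\}]$. By Lemma 4.1, the run on $X$ is identical for all but at most $Q$ choices of $J$. Its output is correct for at most one of the other choices. Success with probability $2/3$ thus requires $Q+1\ge2D/3$. The claim follows from $D\ge n-s+1\ge3$. ∎

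The remaining bounds use one construction in two cases:

- **Case N:** $k=s$ and $r=\lfloor\rho/2\rfloor$, with $2\le\rho\le2s$. A *solution* is an $\mathcal N_\rho$-stationary point.
- **Case BF:** $k=s-1$ and $r=1$. A *solution* is a BF point.

Let $\Gamma$ be the graph on the $k$-sets in which distinct sets at distance at most $r$ are adjacent. Write

$$M=\binom nk,\qquad b=\sum_{j=0}^r\binom kj\binom{n-k}j,\qquad w=\binom sk.$$

For an $s$-set $J$, the $k$-subsets of $J$ form a clique $K(J)$ of $\Gamma$ with $w$ vertices.

Fix a list $S_0,S_{-1},\dots,S_{-M+1}$ of all $k$-sets, in order of nondecreasing distance from $S_0$. A *walk* of length $L$ is a sequence $S_1,\dots,S_L$ of $k$-sets with $d(S_{t-1},S_t)\le r$ for $1\le t\le L$. Repetitions are allowed. For $-M<t\le L$ and $0\le\ell\le L$, put

$$
\lambda_t=1+\frac{L-t}{L+M},\qquad v_t=\lambda_t\mathbf 1_{S_t},\qquad V^\ell=\{v_t\mid -M<t\le\ell\}.
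$$

Let $P$ consist of all vectors $\lambda_t\mathbf 1_S$ with $-M<t\le L$ and $|S|=k$. The instance of the walk is

$$X=X[V^L]\subseteq[0,2]^n,\qquad f(x)=\textstyle\sum_ix_i,\qquad x^0=v_0.$$

It belongs to $\mathcal P_k$. For a given $L$, the data $P$, $f$ and $x^0$ do not depend on the walk.

**Lemma 4.3.** *In both cases, the only solution is $v_L=\mathbf 1_{S_L}$.*

*Proof.* The values $f(v_t)$ decrease strictly with $t$. By Lemma 4.1, $v_L$ is a global minimizer of (1.1), and hence a solution. Also, the unique minimizer on a nonempty $X_J$ with $|J|\le s$ is $v_t$, where $t$ is the largest index with $S_t\subseteq J$. Every solution is therefore such a point $v_t$.

Suppose that $t<L$. There is an index $t'>t$ with $d(S_t,S_{t'})\le r$. Indeed, we can take $t+1$ if $t\ge0$, and a set one step closer to $S_0$ if $t<0$. By the maximality of $t$, we have $S_{t'}\ne S_t$.

In Case BF, the set $S_t\cup S_{t'}$ is a super support of $v_t$, and it also supports the better point $v_{t'}$. So $v_t$ is not BF.

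In Case N, the active set of $v_t$ must be $S_t$. The projection of $v_t$ onto $X_{S_{t'}}$ is $\mu\mathbf 1_{S_{t'}}$, where $\mu$ is the projection of $\lambda_t|S_t\cap S_{t'}|/s$ onto an interval containing $\lambda_{t'}$. Both of these numbers are below $\lambda_t$, so $\mu<\lambda_t$. This neighbor is better than $v_t$, so $v_t$ is not $\mathcal N_\rho$-stationary. ∎

Two walks of length one with different endpoints show that every algorithm, even a randomized one, needs at least one call.

Given an algorithm with $Q$ calls, we pad it so that it makes exactly $Q$ calls. We then append a *verification call*, whose function is $0$ at the output and $+\infty$ elsewhere. By Lemma 4.1, $v_L\notin X[V^\ell]$ for $\ell<L$. This gives the following fact.

> **(V)** If the verification call has the same answer on $X[V^L]$ as on some $X[V^\ell]$ with $\ell<L$, then the output is wrong.

### 4.2. Deterministic algorithms

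Let $c=\frac M{30}\min\{1,r/\sqrt k\}$.

**Lemma 4.4.** *If $|A|\le c$, then $\Gamma-A$ has a component $C(A)$ with more than $M/2$ vertices.*

*Proof.* Otherwise, some union $U$ of components satisfies $M/4\le|U|\le M/2$. Let $U_i$ be the family of $k$-sets within distance $i$ of $U$. Then $U_r\setminus U\subseteq A$, so $M/4\le|U_i|\le3M/4$ for $i\le r$. By (R2), $|U_{i+1}\setminus U_i|\ge3M/(80\sqrt k)$ for $i<r$. Hence $|A|\ge3rM/(80\sqrt k)>c$, a contradiction. ∎

As in [17], the adversary keeps the end of the walk next to the large component. Here, however, the tested support $J(V^\ell,h)$ may change whenever the walk is extended. We therefore need a vertex that is safe against all tests at once. For a vertex set $Z$, write $\partial Z$ for its outer vertex boundary, and let $\overline Z=Z\cup\partial Z$.

**Lemma 4.5.** *Let $C$ be a finite connected graph, and let $(K_i)$ be cliques of $C$, possibly empty. Let $C_i$ be a component of $C-K_i$, and suppose that any two of the $C_i$ intersect. Then some vertex lies in every $\overline{C_i}$.*

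*Proof.* Suppose not. Let $Z$ be a largest component among all the graphs $C-\overline{C_i}$. For the corresponding $i$, we have $\emptyset\ne\partial Z\subseteq\partial C_i\subseteq K_i$. Pick $v\in\partial Z$, and an index $j$ with $v\notin\overline{C_j}$.

Since $\partial Z$ is a clique containing $v$, the set $C_j$ misses $\partial Z$. Moreover, $C_j$ is connected and meets $C_i$, which lies outside $Z$. So $C_j$ misses $\overline Z$. It follows that $Z\cup\{v\}$ is a connected subset of $C-\overline{C_j}$, which contradicts the choice of $Z$. ∎

**Proposition 4.6.** *A deterministic algorithm that solves every walk instance with $Q$ calls satisfies $Q+1>c/w$.*

*Proof.* Suppose that $(Q+1)w\le c$, and take $L=(Q+2)M$. We maintain an initial part of a walk, ending at $S_\ell$, and a vertex set $A$ such that $S_\ell\in\overline{C(A)}$ in $\Gamma$. Initially $\ell=0$ and $A=\emptyset$. We treat each of the $Q+1$ calls $h$ as follows.

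1. For every $s$-set $J$, the set $C(A\cup K(J))$ exists by Lemma 4.4. It is a component of $C(A)-K(J)$, and any two such sets intersect. By Lemma 4.5, some vertex of $C(A)$ lies in every $\overline{C(A\cup K(J))}$.
2. Extend the walk through $C(A)$ to this vertex, in at most $M$ steps, and update $\ell$.
3. Answer $h$ as on $X[V^\ell]$, and add $K(J(V^\ell,h))$ to $A$.

The choice of the vertex preserves the invariant. At the end, $\ell\le(Q+1)M<L$. Complete the walk by stepping into $C(A)$ and staying there.

No set appended after a call was answered is contained in the support tested by that call. By Lemma 4.1, all answers are correct on $X[V^L]$. By (V), the output is wrong. ∎

### 4.3. Randomized algorithms

Let $T=\lfloor\sqrt{M/b}\rfloor$ and $L=11T$. We divide a walk into $T$ consecutive *blocks* of $11$ sets. The next lemma is proved in Appendix A.

**Lemma 4.7.** *There are a random walk and numbers $p_1,\dots,p_T$ with $\sum_jjp_j\le4/b$ and the following property. Conditionally on the first $t$ blocks, each set of block $t+j$ equals any given $k$-set with probability at most $p_j$.*

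**Proposition 4.8.** *Let $n\ge704$. A randomized algorithm that solves every walk instance with probability at least $2/3$ needs more than $\sqrt{Mb}/(1408\,w)$ calls.*

*Proof.* In both cases $b/w\ge n/4$, so $m=\lfloor b/(176w)\rfloor\ge1$. Consider a deterministic algorithm with $Q\le mT/2$ calls, run on the random walk of Lemma 4.7. Let it repeat its verification call indefinitely.

We simulate the algorithm in phases, starting in phase $0$ and stopping upon reaching phase $T$. In phase $t<T$, we treat the next call $h$ by forming $J=J(V^{11t},h)$.

- If $J$ contains a set from a block with index greater than $t$, we leave the call pending and *jump* to the phase with the largest such index.
- Otherwise we answer as on $X[V^{11t}]$. After $m$ answers in this phase, we pass to phase $t+1$.

By Lemma 4.1, all answers are correct on $X[V^L]$.

To bound the jumps, let $\tau_t$ be the list of answers obtained by running the simulation with only the first $t$ blocks, and the same $P$, until it reaches phase $t$. If phase $t$ occurs in the full simulation, then no earlier test contained a set from a block beyond $t$. The list of answers at the start of that phase is therefore $\tau_t$.

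Continue the algorithm from $\tau_t$ for $m$ calls, answering as on $X[V^{11t}]$. The $m$ tested supports depend only on the first $t$ blocks, whether or not phase $t$ occurs. Let $\Delta_t$ be the largest $j\ge1$ such that one of them contains a set of block $t+j$, and let $\Delta_t=0$ if there is none. A jump from phase $t$ has length at most $\Delta_t$. Each tested support contains $w$ $k$-sets, so Lemma 4.7 gives

$$
\mathbb E\Delta_t\le11\,mw\sum_jjp_j\le\frac{44\,mw}b\le\frac14 .
$$

Suppose that the output is correct. By (V), the verification call is not answered before phase $T$. So at most $Q/m\le T/2$ phases end without a jump, and $\sum_{t<T}\Delta_t\ge T/2$. By Markov's inequality, this event has probability at most $1/2$.

Success with probability $2/3$ thus requires $Q>mT/2\ge\sqrt{Mb}/(1408\,w)$. ∎

We now collect the bounds.

**Theorem 4.9.** *Let $2\le s\le n/2$ and $0\le\delta\le s$. In the model of Definition 2.2, the following holds on $\mathcal P_\delta$, with absolute constants.*

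1. *If $\delta=s$, one call suffices to find a BF point.*
2. *If $\delta<s$, basic feasibility has deterministic complexity $\Theta\big(D+N/(n\sqrt s)\big)$ and randomized complexity $\Theta\big(D+\sqrt N\big)$.*
3. *If $2\le\rho\le2s$ and $r=\lfloor\rho/2\rfloor$, then $\mathcal N_\rho$-stationarity has deterministic complexity $\Theta\big(N\min\{1,r/\sqrt s\}\big)$ and randomized complexity $\Theta\big(\sqrt{NB_r}\big)$.*

*The lower bounds hold for linear objectives on polytopes in $[0,2]^n$ with a unique solution. They remain valid if the output need only lie at $\ell_\infty$-distance less than $1/2$ from a solution.*

*Proof.* If $\delta=s$, then $J^0$ is the only super support of $x(J^0)$, so this point is BF. The other upper bounds are Propositions 3.1 and 3.3.

In Case N, the walk instances lie in $\mathcal P_s\subseteq\mathcal P_\delta$, and $(M,b,w)=(N,B_r,1)$. Propositions 4.6 and 4.8 give the lower bounds of the third claim.

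In Case BF, they lie in $\mathcal P_{s-1}\subseteq\mathcal P_\delta$. Here $w=s$, $M=sN/(n-s+1)$ and $b>(s-1)(n-s+1)$. Hence

$$\frac cw\ge\frac N{30\,n\sqrt s},\qquad\frac{\sqrt{Mb}}w\ge\sqrt{\frac N2}.$$

Propositions 4.2, 4.6 and 4.8 now give the second claim.

Since at least one call is needed, the additive $1$ in Proposition 4.6 and the finitely many cases with $n<704$ only affect the constants. Finally, the unique solution of every hard instance is a $0/1$ vector, which rounding recovers from an approximate output. ∎

**Remark 4.10.** The hard instances satisfy the smoothness and compactness assumptions of [15], and SNS accesses $X$ only through projections. The lower bounds thus apply to the number of projections that SNS needs to approach its limit. The bounds for basic feasibility apply to any other neighborhood as well, provided that $X$ is accessed through the oracle.

**Remark 4.11.** Fix $s$ and $0<\delta<s$, and let $n$ grow. Basic feasibility is obtained in [15] through $\mathcal N_\rho$-stationarity with $\rho=2(s-\delta)$. The latter condition costs $n^s$ deterministic or $n^{s-\delta/2}$ randomized calls, up to factors depending on $s$. Basic feasibility itself costs $n^{s-1}$ or $n^{\max\{s-\delta,\,s/2\}}$ calls. Passing through the stronger condition therefore loses a power of $n$ in both settings.

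## 5. Complexity results under constraint qualifications

Let $X=\{x\mid a_i^\top x\le\alpha_i,\ i=1,\dots,p\}$ be a polytope whose description is hidden from the algorithm. The multiplier condition of Lu and Zhang [18] for a super support $J$ of $x$ asks for $\nu\ge0$ and $\gamma$ such that

$$
\nabla f(x)+\sum_{i=1}^p\nu_ia_i+\gamma=0,\qquad\nu_i(a_i^\top x-\alpha_i)=0\ \ \forall\, i,\qquad\gamma_j=0\ \ \forall\, j\in J. \tag{5.1}
$$

As discussed in [15], penalty decomposition guarantees (5.1) for one super support, whereas SNS with a large radius guarantees it for all of them. We can now measure the cost of this difference.

**Corollary 5.1.** *Let $2\le s\le n/2$ and $\delta<s$, and consider the instances of $\mathcal P_\delta$ in which $X$ is a polytope. One call yields a feasible point that satisfies (5.1) for some super support. Finding one that satisfies (5.1) for every super support has deterministic complexity $\Theta(D+N/(n\sqrt s))$ and randomized complexity $\Theta(D+\sqrt N)$.*

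*Proof.* For affine constraints, (5.1) is equivalent to stationarity on $X_J$. So $x(J^0)$ satisfies it for $J=J^0$, and requiring it for every super support is basic feasibility. All hard instances of Theorem 4.9 are polytopes. ∎

## 6. Conclusions

For convex objectives, compact black-box convex sets and $2\le s\le n/2$, we have determined up to absolute constants the number of convex programs needed for basic feasibility and for $\mathcal N_\rho$-stationarity. The lower bounds allow arbitrary convex programs over $X$. The optimal algorithms only minimize $f$ on supports of size $s$. In the worst case, convex relaxations therefore save at most a constant factor, while a random warm start can save much more.

The model has limits. It counts only oracle calls, and our upper bounds require exact solutions of the subproblems. The hard polytopes are not given by short descriptions, so the lower bounds do not address structured sets such as boxes or simplices. The walk instances also have small gaps between objective values. The complexity of stationarity up to a fixed tolerance in the objective is not settled here.

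## Appendix A. On the random walk of Lemma 4.7

*Proof of Lemma 4.7.* Let $u=\min\{k,10r\}$. We use two transition matrices on $k$-sets.

- The matrix $\mathsf U$ moves to a uniformly random set within distance $r$.
- The matrix $\mathsf R$ retains a uniformly random subset of $k-u$ elements. It then adds $u$ elements, chosen uniformly among the $n-k+u$ that were not retained.

Given the last set of the previous block, or $S_0$ for the first block, draw $S'$ by $\mathsf U$. Then draw $S''$ from $S'$ by $\mathsf R$. The first set of the block is $S'$. The next ten sets lead to $S''$: order $S'\setminus S''$ and $S''\setminus S'$ uniformly at random, exchange $r$ pairs at a time (fewer in the last exchange), and stay at $S''$ once it is reached. Ten steps suffice because $d(S',S'')\le10r$.

Let $\mathsf G_i$ be the transition matrix from $S'$ to the $i$th set of its block. Given the first $t$ blocks, the law of the $i$th set of block $t+j$ is a row of $(\mathsf U\mathsf R)^{j-1}\mathsf U\mathsf G_i$.

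All these matrices and their products are invariant under permutations of $\{1,\dots,n\}$. Their entries thus depend only on the distance. So they are symmetric, doubly stochastic and commuting. Multiplication by a doubly stochastic matrix does not increase the largest entry. We may therefore take $p_1=1/b$ and, for $j\ge2$, let $p_j$ be the largest entry of $\mathsf R^{j-1}$.

If $u=k$, then $p_j=1/M$ for $j\ge2$, and $\sum_jjp_j\le1/b+T^2/M\le2/b$.

Now let $u=10r<k$, and put $\theta=1-u/k$ and $q=\binom{n-k+u}u$. The entry $\mathsf R(S,S')$ is proportional to the number of $(k-u)$-sets contained in both $S$ and $S'$. Hence $\mathsf R$ is a Gram matrix, with diagonal entries $1/q$.

We bound its eigenvalues by the standard coupling argument [16, Chapter 13]. Let $S,S'$ be at distance one, and let $\sigma$ be the transposition of their two differing elements. When $S$ retains $E$, let $S'$ retain $\sigma E$. With probability $u/k$ we have $E=\sigma E$, and we add the same elements to both. Otherwise we let the second outcome be the image of the first under $\sigma$, so that their distance is at most one.

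Thus $\mathsf R$ multiplies Lipschitz constants with respect to $d$ by at most $\theta$. Its eigenvalues on the orthogonal complement of the constants therefore lie in $[0,\theta]$. For $j\ge2$, this gives

$$0\preceq\mathsf R^{j-1}-\tfrac1M\mathbf 1\mathbf 1^\top\preceq\theta^{j-2}\mathsf R .$$

No entry of a positive semidefinite matrix exceeds its largest diagonal entry, so $p_j\le1/M+\theta^{j-2}/q$. Since $\sum_{j\ge2}j\theta^{j-2}\le2/(1-\theta)^2$, we obtain

$$
\sum_{j=1}^Tjp_j\le\frac1b+\frac{T^2}M+\frac{2(k/u)^2}q. \tag{A.1}
$$

Finally, let $z=(n-k)/u\ge k/u>1$. Then

$$
b\le\Big(\sum_{j=0}^r\binom{n-k}j\Big)^2\le(10\mathrm ez)^{2r}\le(739z^2)^r,\qquad q\ge(1+z)^{10r}\ge(1024z^5)^r .
$$

Hence $q\ge b\,(k/u)^2$. As $T^2\le M/b$, the right-hand side of (A.1) is at most $4/b$. ∎
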